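# A short proof of the convergence rate for learning causal graphs after nonlinear dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solea, Li and Kim (2025) estimate a directed acyclic graph by thresholding a conjoined conditional cross-covariance operator, computed after nonlinear sufficient dimension reduction. Their main theorem gives the convergence rate of this operator. We prove that theorem from one exact identity and the elementary norm bound for a ridge regression coefficient. The only other ingredient is a lemma on sample covariances, which we prove in full. The argument also gives a stronger result: it improves the factor $\delta_n^{-1}$ in the rate to $\delta_n^{-1/2}$, and it needs neither the Hilbert-Schmidt assumption on the regression operator nor the lower bounds on the regularization parameter $\delta_n$. Consistency and uniform consistency of the estimated Markov equivalence class follow in a few lines.

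**Keywords:** causality; conditional covariance operator; PC algorithm; ridge regression; sufficient dimension reduction

## 1. Introduction

Under faithfulness, the conditional independence relations of a random vector determine its causal graph up to Markov equivalence. The PC algorithm (Spirtes et al., 2000) recovers the equivalence class by examining these relations one at a time. Its accuracy therefore depends on how well conditional dependence can be measured from a sample.

Specifically, for a random vector $X=(X^1,\ldots,X^p)$, the algorithm asks whether $X^i\perp\!\!\!\perp X^j\mid X^S$ for various sets $S$. Solea, Li and Kim (2025), henceforth SLK, answer this question in two steps. They first replace $X^S$ by an estimate $\hat U$ of a low-dimensional sufficient predictor $U$. They then estimate the conjoined conditional cross-covariance operator (CCCO) of $X^i$ and $X^j$ given $U$, with a ridge parameter $\delta_n$. Their main result, Theorem 9, states that if $\|\hat U-U\|=O_p(b_n)$, then the Hilbert-Schmidt error of the estimated CCCO is

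$$
O_p\big(\delta_n^{-1}b_n+\delta_n^{-1}n^{-1/2}+\delta_n^{1/2}\big). \tag{1}
$$

Consistency of the estimated graph is deduced from this rate.

### 1.1 Our approach and contributions

The proof of (1) in SLK uses nine lemmas (their Lemmas 14–22) and an imported substitution theorem (their Theorem 8). It passes through two intermediate operators: the estimator computed from the true predictor, and a regularized population operator. It then controls the differences between the resulting regularized inverses, partly through perturbation inequalities for fractional powers.

We show that these inverses need not be compared at all. The population and sample normal equations give an exact three-term formula for the error. The only inverse in that formula occurs inside a sample ridge coefficient, whose norm is at most a constant times $\delta_n^{-1/2}$ for every data set. This yields the rate

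$$
O_p\big(\delta_n^{-1/2}b_n+\delta_n^{-1/2}n^{-1/2}+\delta_n^{1/2}\big),
$$

which implies (1), under a subset of the assumptions of SLK. The proof uses no intermediate operator, resolvent identity, fractional power or spectral decomposition, and it invokes none of their lemmas.

### 1.2 Related work

The CCCO is due to Fukumizu et al. (2007b). Apart from SLK, the closest work is Li and Kim (2024), who study the same two-step estimator for undirected graphs. Their analysis also passes through the estimator computed from the true predictor. We take from them the observation that a smooth kernel has a Lipschitz feature map, so that the first-step error carries over to sample covariances. Our Lemma 5 combines this with the usual root-$n$ bound (see Fukumizu et al., 2007a). We include its proof so that no part of the argument is imported.

The other ingredients also have precedents. Conditional covariances are expressed through regression residuals by Zhang et al. (2011), Shah and Peters (2020), Tang and Li (2026) and Chen et al. (2026). Sang and Li (2022) and Choi et al. (2026, Lemma 3.2) split a sample cross-covariance into a fitted part and a residual part in order to estimate a regression operator. The norm bound for a ridge solution is standard (Steinwart and Christmann, 2008, Chapter 5). Our contribution is the observation that this splitting and this crude bound together prove the whole theorem. In particular, the estimated regression operator never has to be shown to converge.

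### 1.3 Organization of the paper

Section 2 fixes notation, and Section 3 describes the estimator. Section 4 states the results and matches them with those of SLK. Section 5 contains a brief discussion. The proofs are in the Appendix.

## 2. Preliminaries and notation

Let $X_1,\ldots,X_n$ be independent copies of $X$, and let $\mathbb E_n$ denote the sample average. The number of nodes $p$ is fixed, as in SLK. We write $|\cdot|$ for the Euclidean norm. For positive sequences, $u_n\prec v_n$ means $u_n/v_n\to0$.

For elements $g,h$ of Hilbert spaces, $g\otimes h$ is the operator $v\mapsto\langle h,v\rangle g$. It satisfies

$$
\|g\otimes h\|_{\rm HS}=\|g\|\|h\|,\qquad \langle g\otimes h,A\rangle_{\rm HS}=\langle g,Ah\rangle .
$$

We use the standard facts that $\|A\|_{\rm op}\le\|A\|_{\rm HS}$, and that $\|AB\|_{\rm HS}$ is bounded by both $\|A\|_{\rm op}\|B\|_{\rm HS}$ and $\|A\|_{\rm HS}\|B\|_{\rm op}$.

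## 3. Methodology

### 3.1 The sufficient predictor

Fix distinct nodes $i,j$ and a set $S$ containing neither. Let $\mathcal H_{X^S}$ be the reproducing kernel Hilbert space (RKHS) of a kernel $\kappa_{X^S}$. The sufficient predictor and its estimate are $U=f(X^S)$ and $\hat U=\hat f(X^S)$, where $f,\hat f\in\mathcal H_{X^S}^d$. The notation $\|\hat U-U\|$ stands for the norm of $\hat f-f$ in this space. If $S$ is empty, $U=\hat U$ is a constant.

**Assumption 1** *$\mathbb E\kappa_{X^S}(X^S,X^S)<\infty$, and $\|\hat U-U\|=O_p(b_n)$ for a positive sequence $b_n$.*

Both conditions are hypotheses of Theorem 9 of SLK. There $\hat f$ is obtained by generalized sliced inverse regression with ridge parameters $\eta_n,\epsilon_n$, and

$$
b_n=\eta_n^{-3/2}\epsilon_n^{-1}n^{-1}+\eta_n^{-1}n^{-1/2}+\eta_n+\epsilon_n .
$$

We allow any estimator and any sequence $b_n$. The estimate $\hat f$ may be computed from the same sample as the CCCO.

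### 3.2 The operator and its estimator

We use the indices $0,1,2$ for the vectors $U$, $(X^i,U)$ and $(X^j,U)$. Let $\kappa_0,\kappa_1,\kappa_2$ be their kernels, with RKHSs $\mathcal H_0,\mathcal H_1,\mathcal H_2$. Each kernel is defined on a Euclidean space, or on a convex subset containing its true and estimated arguments. Put

$$
\phi_0=\kappa_0(\cdot,U),\qquad \phi_1=\kappa_1(\cdot,(X^i,U)),\qquad \phi_2=\kappa_2(\cdot,(X^j,U)),
$$

and define $\hat\phi_r$ in the same way with $\hat U$ in place of $U$. For $r,s\in\{0,1,2\}$, the covariance operators and their estimates are

$$
\Sigma_{rs}=\mathbb E(\phi_r\otimes\phi_s)-\mathbb E\phi_r\otimes\mathbb E\phi_s,\qquad
\hat\Sigma_{rs}=\mathbb E_n(\hat\phi_r\otimes\hat\phi_s)-\mathbb E_n\hat\phi_r\otimes\mathbb E_n\hat\phi_s .
$$

SLK restrict these operators to centered subspaces. They vanish on the orthogonal complements of those subspaces, so working in the full spaces changes no norm.

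**Assumption 2** *$\operatorname{ran}(\Sigma_{02})\subseteq\operatorname{ran}(\Sigma_{00})$.*

This is one of the two range conditions in Assumption 9 of SLK. It defines the regression operator $B=\Sigma_{00}^{-1}\Sigma_{02}$: for $g\in\mathcal H_2$, $Bg$ is the unique $h\perp\ker(\Sigma_{00})$ with $\Sigma_{00}h=\Sigma_{02}g$. These conditions on $(g,h)$ are preserved under limits. Hence $B$ is bounded by the closed graph theorem, an observation due to Douglas (1966).

The CCCO and its estimator are

$$
\Sigma_{12|0}=\Sigma_{12}-\Sigma_{10}B,\qquad
\hat\Sigma_{12|0}=\hat\Sigma_{12}-W\hat\Sigma_{02},\qquad
\text{where } W=\hat\Sigma_{10}(\hat\Sigma_{00}+\delta_nI)^{-1}. \tag{2}
$$

These are the operators denoted by $\Sigma_{(X^iU^{ij,S})(X^jU^{ij,S})|U^{ij,S}}$ and $\hat\Sigma_{(X^i\hat U^{ij,S})(X^j\hat U^{ij,S})|\hat U^{ij,S}}$ in Theorem 9 of SLK.

## 4. Asymptotic theory

### 4.1 Convergence rate of the CCCO

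Our last assumption concerns the smoothness of the kernels.

**Assumption 3** *For each $\kappa\in\{\kappa_0,\kappa_1,\kappa_2\}$, the function $z\mapsto\kappa(z,w)$ is twice differentiable, its gradient vanishes at $z=w$, and its Hessian is bounded in operator norm uniformly in $(z,w)$.*

This follows from Assumption 10 of SLK, which confines the eigenvalues of the Hessian to a bounded interval. As in Li and Kim (2024), we place no restriction on their signs. The Gaussian kernel satisfies the assumption.

**Theorem 1** *Suppose Assumptions 1–3 hold, and let $a_n=b_n+n^{-1/2}$. Then, for every bounded positive sequence $\delta_n$,*

$$
\|\hat\Sigma_{12|0}-\Sigma_{12|0}\|_{\rm HS}=O_p\big(\delta_n^{-1/2}a_n+\delta_n^{1/2}\big).
$$

The hypotheses of Theorem 9 of SLK include Assumptions 1–3 and $\delta_n\to0$. Since $\delta_n^{-1/2}\le\delta_n^{-1}$ for large $n$, Theorem 1 implies their theorem in full.

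Theorem 1 does not require their conditions $b_n\prec\delta_n^{3/2}$ and $n^{-1/2}\prec\delta_n^{3/2}$. Nor does it require their second range condition, or their Assumption 11 that $B$ is Hilbert-Schmidt. If the last two conditions are retained, the same error formula gives a faster rate.

**Corollary 2** *In the setting of Theorem 1, suppose also that $\operatorname{ran}(\Sigma_{01})\subseteq\operatorname{ran}(\Sigma_{00})$ and that $B$ is Hilbert-Schmidt. Then*

$$
\|\hat\Sigma_{12|0}-\Sigma_{12|0}\|_{\rm HS}=O_p\big(\delta_n^{-1}a_n^2+\delta_n\big).
$$

Under all the hypotheses of SLK, the error is therefore $O_p(\delta_n)$. Rates of this kind go back to Li and Kim (2024, Section 5), and we record the corollary only for its short derivation. It is not used elsewhere in the paper.

### 4.2 Consistency of the estimated graph

Let $\mathsf G$ be the true graph, and let $\mathcal Q$ be the finite set of triples $q=(i,j,S)$. For each triple, put $\theta_q=\|\Sigma_{12|0}\|_{\rm HS}$ and $\hat\theta_q=\|\hat\Sigma_{12|0}\|_{\rm HS}$. The method declares that $S$ separates $i$ and $j$ when $\hat\theta_q\le\rho_n$. From these decisions it constructs the skeleton and the completed partially directed acyclic graph (CPDAG).

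Faithfulness enters through the relation

$$
\theta_q=0\quad\Longleftrightarrow\quad i\text{ and }j\text{ are d-separated by }S\text{ in }\mathsf G. \tag{3}
$$

This relation holds in the setting of SLK. Their definition of faithfulness equates d-separation with conditional independence given the central $\sigma$-field, and they connect it to (3) by two published population-level results.

- If $\mathcal H_{X^S}$ is dense in $L_2(P_{X^S})$ modulo constants and the central class is complete, then the range of the first-step regression operator generates the central $\sigma$-field (Lee et al., 2013). The components of $f$ are a basis of that range.
- If $\mathcal H_1\otimes\mathcal H_2$ is probability determining, and conditional expectation given $U$ maps $\mathcal H_1$ and $\mathcal H_2$ into $\mathcal H_0$, then $\Sigma_{12|0}=0$ if and only if $X^i\perp\!\!\!\perp X^j\mid U$ (Fukumizu et al., 2007b).

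Neither result is needed for Theorem 1.

**Theorem 3** *Suppose that (3) and Assumptions 1–3 hold for every $q\in\mathcal Q$, and that*

$$
\delta_n^{-1/2}a_n+\delta_n^{1/2}\prec\rho_n\prec1 .
$$

*Then, with probability tending to one, the estimated skeleton and CPDAG equal those of $\mathsf G$.*

This contains Theorems 10 and 11 of SLK and permits a wider range of thresholds.

### 4.3 Uniform consistency of the estimated graph

The same reasoning applies uniformly over a strongly faithful family.

**Theorem 4** *Let $\mathcal P$ be a family of distributions satisfying (3), for which every nonzero $\theta_q$ exceeds a fixed $\tau>0$. Suppose that, for all $q\in\mathcal Q$ and $\varepsilon>0$,*

$$
\sup_{P\in\mathcal P}\mathbb P_P\big(\|\hat\Sigma_{12|0}-\Sigma_{12|0}\|_{\rm HS}>\varepsilon\big)\to0 .
$$

*If $\rho_n$ stays in a compact subset of $(0,\tau)$, then*

$$
\sup_{P\in\mathcal P}\mathbb P_P\big(\widehat{\rm CPDAG}\ne{\rm CPDAG}(\mathsf G)\big)\to0 .
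$$

This is Theorem 13 of SLK in the form that their proof establishes. Their printed conclusion has "$=$" where their proof has "$\ne$". Their statement also asks only for $0<\rho_n<\tau$, whereas their proof uses a margin that does not depend on $n$. Some such restriction is necessary: if all the $\hat\theta_q$ are positive almost surely, a threshold that decreases fast enough deletes no edge, with probability tending to one.

## 5. Discussion

Removing the Hilbert-Schmidt assumption matters even in simple cases. Let $\kappa_0$ be Gaussian, and let $\kappa_2$ be the product of $\kappa_0$ and a Gaussian kernel for $X^j$. Suppose that $U$ has a density and is independent of $X^j$. Then $\Sigma_{02}=\Sigma_{00}J$, where $J$ is the bounded operator that sends a product $g(x)h(u)$ to $\{\mathbb Eg(X^j)\}h$. Thus Assumption 2 holds. However, $B$ maps onto the infinite-dimensional space $\ker(\Sigma_{00})^\perp$, so it is not compact. Theorem 1 allows this case, while Assumption 11 of SLK excludes it.

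The proof uses the first step only through the bound $\mathbb E_n|\hat U-U|=O_p(b_n)$. It therefore applies to any dimension reduction method with this property, whether or not that method is based on kernels.

## Appendix

### Basics of sample covariance operators

Write $D_{rs}=\hat\Sigma_{rs}-\Sigma_{rs}$ and $e_n=\max_{r,s}\|D_{rs}\|_{\rm HS}$.

**Lemma 5** *Under Assumptions 1 and 3, the norms of all the $\phi_r$ and $\hat\phi_r$ are bounded by a constant $K$, and $e_n=O_p(a_n)$.*

**Proof** Let $L^2$ bound the norms of the Hessians. By Taylor's theorem and the symmetry of the kernel, both $\kappa(z,z)-\kappa(z,w)$ and $\kappa(w,w)-\kappa(z,w)$ are at most $L^2|z-w|^2/2$ in absolute value. Taking their sum and their difference gives

$$
\|\kappa(\cdot,z)-\kappa(\cdot,w)\|^2\le L^2|z-w|^2,\qquad |\kappa(z,z)-\kappa(w,w)|\le L^2|z-w|^2 .
$$

The first inequality gives $\|\hat\phi_r-\phi_r\|\le L|\hat U-U|$. By the second, $\|\kappa(\cdot,z)\|^2=\kappa(z,z)$ has derivative zero and is therefore constant. This provides $K$.

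For vectors of norm at most $K$,

$$
\|g'\otimes h'-g\otimes h\|_{\rm HS}\le K\big(\|g'-g\|+\|h'-h\|\big). \tag{4}
$$

Let $\xi$ be either $\phi_r$ or $\phi_r\otimes\phi_s$, and let $\hat\xi$ be its version with $\hat U$ in place of $U$. With $c=L\max(1,2K)$, and using the Hilbert-Schmidt norm in the second case,

$$
\|\mathbb E_n\hat\xi-\mathbb E\xi\|\le c\,\mathbb E_n|\hat U-U|+\|\mathbb E_n\xi-\mathbb E\xi\| .
$$

By the reproducing property and Assumption 1,

$$
\mathbb E_n|\hat U-U|\le\|\hat f-f\|\;\mathbb E_n\big\{\kappa_{X^S}(X^S,X^S)^{1/2}\big\}=O_p(b_n).
$$

Since $\xi$ is a bounded random element of a Hilbert space, independence of the observations gives $\mathbb E\|\mathbb E_n\xi-\mathbb E\xi\|^2\le\mathbb E\|\xi\|^2/n=O(n^{-1})$. Thus all first and second moments are estimated with error $O_p(a_n)$. Applying (4) to the products of the first moments completes the proof. $\square$

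### Proof of Theorem 1

The definitions of $B$ and $W$ give the normal equations

$$
\Sigma_{02}=\Sigma_{00}B,\qquad \hat\Sigma_{10}-W\hat\Sigma_{00}=\delta_nW . \tag{5}
$$

*The error formula.* We claim that

$$
\hat\Sigma_{12|0}-\Sigma_{12|0}=(D_{12}-D_{10}B)-W(D_{02}-D_{00}B)+\delta_nWB . \tag{6}
$$

Indeed, the first bracket equals $\hat\Sigma_{12}-\hat\Sigma_{10}B-\Sigma_{12|0}$ by (2), and the second equals $\hat\Sigma_{02}-\hat\Sigma_{00}B$ by (5). The right-hand side of (6) is therefore

$$
\hat\Sigma_{12|0}-\Sigma_{12|0}-(\hat\Sigma_{10}-W\hat\Sigma_{00}-\delta_nW)B,
$$

and the last term vanishes by (5). Taking norms in (6) gives

$$
\|\hat\Sigma_{12|0}-\Sigma_{12|0}\|_{\rm HS}\le(1+\|W\|_{\rm op})(1+\|B\|_{\rm op})\,e_n+\delta_n\|WB\|_{\rm HS}. \tag{7}
$$

*The ridge bound.* Put $\psi_r=\hat\phi_r-\mathbb E_n\hat\phi_r$, so that $\hat\Sigma_{rs}=\mathbb E_n(\psi_r\otimes\psi_s)$. The second equation in (5) reads $\delta_nW=\mathbb E_n\{(\psi_1-W\psi_0)\otimes\psi_0\}$. Take its Hilbert-Schmidt inner product with the finite-rank operator $W$. Since $\langle g-h,h\rangle=\|g\|^2/4-\|g/2-h\|^2$, we obtain

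$$
\delta_n\|W\|_{\rm HS}^2=\mathbb E_n\langle\psi_1-W\psi_0,\,W\psi_0\rangle\le\tfrac14\,\mathbb E_n\|\psi_1\|^2\le\tfrac14K^2 .
$$

Hence $\|W\|_{\rm op}\le\|W\|_{\rm HS}\le K\delta_n^{-1/2}/2$. By Lemma 5 and the boundedness of $\delta_n$, the first term in (7) is $O_p(\delta_n^{-1/2}a_n)$. The second is at most $\delta_n\|W\|_{\rm HS}\|B\|_{\rm op}=O(\delta_n^{1/2})$. $\square$

### Proof of Corollary 2

As in Section 3.2, the operator $A=\Sigma_{00}^{-1}\Sigma_{01}$ is bounded. Since $\Sigma_{10}=A^*\Sigma_{00}$,

$$
W=\big\{A^*\hat\Sigma_{00}+(D_{10}-A^*D_{00})\big\}(\hat\Sigma_{00}+\delta_nI)^{-1}.
$$

Because $\hat\Sigma_{00}$ is positive semidefinite, it follows that

$$
\|W\|_{\rm op}\le\|A\|_{\rm op}+(1+\|A\|_{\rm op})\,e_n/\delta_n=O_p(1+a_n/\delta_n).
$$

Insert this bound and $\|WB\|_{\rm HS}\le\|W\|_{\rm op}\|B\|_{\rm HS}$ into (7). The error is $O_p\{(1+a_n/\delta_n)(a_n+\delta_n)\}$, and $(a_n+\delta_n)^2/\delta_n\le2(\delta_n^{-1}a_n^2+\delta_n)$. $\square$

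### Proofs of Theorems 3 and 4

We use the usual thresholding argument (see Kalisch and Bühlmann, 2007). Two nodes of a directed acyclic graph are nonadjacent exactly when some set d-separates them. Moreover, the PC algorithm returns the true skeleton and CPDAG whenever all its d-separation queries are answered correctly (Spirtes et al., 2000; Meek, 1995).

Let $\Delta_n=\max_{q\in\mathcal Q}\|\hat\Sigma_{12|0}-\Sigma_{12|0}\|_{\rm HS}$, so that $|\hat\theta_q-\theta_q|\le\Delta_n$ for all $q$. Let $\tau>0$ be smaller than every nonzero $\theta_q$. Such a number is given in Theorem 4, and exists in Theorem 3 because $\mathcal Q$ is finite.

If $\Delta_n<\min(\rho_n,\tau-\rho_n)$, then $\hat\theta_q\le\rho_n$ exactly when $\theta_q=0$. By (3), every query is then answered correctly. Consequently,

$$
\mathbb P(\text{the estimated skeleton or CPDAG is wrong})\le\mathbb P\{\Delta_n\ge\min(\rho_n,\tau-\rho_n)\}. \tag{8}
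$$

In Theorem 3, the minimum equals $\rho_n$ for large $n$, and $\Delta_n=o_p(\rho_n)$ by Theorem 1. Hence the right-hand side of (8) tends to zero. In Theorem 4, the minimum is bounded below by a positive constant. A union bound over $\mathcal Q$ then shows that the right-hand side of (8) tends to zero uniformly over $\mathcal P$. $\square$
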